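\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\QE}{Q_{\mathbb{E}}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Strong Convexity in Risk-Averse Stochastic Programs\\ via Second Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the theorems of Claus, Schultz and Sp\"urkel on strong convexity of the expected excess and the upper semideviation in two-stage linear stochastic programming. A doubling inequality for second differences replaces the gradient formulas and the polyhedral geometry of earlier proofs. The argument includes the risk-neutral case and needs two assumptions fewer.

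\medskip\noindent
\textbf{Keywords} Linear Recourse $\cdot$ Strong Convexity $\cdot$ Expected Excess $\cdot$ Semideviation $\cdot$ Second Differences
\end{abstract}

\section{Introduction}

The recourse cost of a two-stage linear program is piecewise linear, so all of its curvature sits in its kinks. Integration against a density spreads this curvature out and may produce a strongly convex function. This matters for stability: strong convexity forces quadratic growth around minimizers, which leads to H\"older estimates for solution sets when the distribution is perturbed \cite{RS93}.

Schultz \cite{S94} found verifiable conditions for strong convexity of the expected recourse cost. Claus, Schultz and Sp\"urkel \cite{CSS} carried them over to the expected excess and the upper semideviation. Claus and Sp\"urkel developed the same method further for variable targets and distortion risk measures \cite{CS18}, and later derived formulas for moduli of strong convexity, one of them in terms of the thickness of the dual polytope \cite{CS21}. Here we prove the two theorems of \cite{CSS} by an elementary argument that uses none of these results. From linear programming it takes only the duality theorem.

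Section~\ref{SecPre} fixes the model and recalls how second differences detect strong convexity. Section~\ref{SecMain} contains the proofs of both theorems. Section~\ref{SecCon} is a supplement, in which the same method determines how large the target in the expected excess may be.

\section{Preliminaries}\label{SecPre}

Throughout, $\|\cdot\|$ is the Euclidean norm on $\R^s$, $B_\rho$ is the open ball of radius $\rho$ about the origin, and $|B_\rho|$ is its volume.

\subsection{Stochastic Programs with Linear Recourse}

Let $z$ be a random right-hand side with Borel probability distribution $\mu$ on $\R^s$. As in \cite{CSS}, the variable $x\in\R^s$ is the image of the first-stage decision under the technology matrix. Once $z$ is observed, the second stage costs $\varphi(z-x)$, where
\[
\varphi(t):=\min\{q^\top y \mid Wy=t,\ y\ge 0\}.
\]
We work with the assumptions of \cite{S94,CSS}:
\begin{itemize}
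\item[A1] The system $Wy=t$, $y\ge0$ is solvable for all $t\in\R^s$.
\item[A2] The system $W^\top\xi<q$ is solvable.
\item[A3] $\int\|z\|\,\mu(\dd z)<\infty$.
\item[A4] $\mu$ has a Lebesgue density $\theta$, and $\theta\ge r$ almost everywhere on $V+B_\rho$, where $r,\rho>0$ and $V$ is a nonempty open convex set.
\end{itemize}
Let $M_D:=\{\xi\mid W^\top\xi\le q\}$. By A1, A2 and duality, $\varphi(t)=\max_{\xi\in M_D}\xi^\top t$ is finite for all $t$. So $M_D$ is a polytope, with vertices $d_1,\dots,d_N$, and $\varphi(t)=\max_i d_i^\top t$. In particular $\varphi$ is convex, vanishes at $0$, and is Lipschitz with constant $L:=\max_i\|d_i\|$.

For a unit vector $e$, the number $\varphi(e)+\varphi(-e)$ is the width of $M_D$ in direction $e$. Let $w$ be the least of these widths. By A2 the polytope contains a ball, so $0<w\le 2L$, and
\begin{equation}\label{width}
\varphi(v)+\varphi(-v)\ge w\|v\|\qquad\text{for all }v\in\R^s.
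\end{equation}

\subsection{Strong Convexity}

A function $f$ is strongly convex on $V$ with modulus $\kappa>0$ if $f-\frac\kappa2\|\cdot\|^2$ is convex on $V$. Write
\[
\Delta_u f(x):=f(x+u)-2f(x)+f(x-u).
\]
A continuous function is convex exactly when it is midpoint convex, that is, when its second differences are nonnegative. Hence a continuous $f$ is strongly convex on $V$ with modulus $\kappa$ if and only if
\begin{equation}\label{crit}
\Delta_u f(x)\ge\kappa\|u\|^2\qquad\text{whenever }x\pm u\in V.
\end{equation}
Our main tool is the identity
\begin{equation}\label{id}
\Delta_{2u}f(x)=\Delta_u f(x-u)+2\Delta_u f(x)+\Delta_u f(x+u),
\end{equation}
which is checked by expanding the right-hand side. Since $V$ is convex, it shows that \eqref{crit} for the step $u$ implies \eqref{crit} for the step $2u$. Thus \emph{it suffices to verify \eqref{crit} for $\|u\|\le b$, with any fixed $b>0$.}

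\section{Sufficient Conditions for Strong Convexity}\label{SecMain}

In the terminology of \cite{CSS}, the expectation, the expected excess over a target $\eta$, and the upper semideviation are the functions
\begin{align*}
\QE(x)&:=\int\varphi(z-x)\,\mu(\dd z),\\
Q_{EE}(x)&:=\int\max\{\eta,\varphi(z-x)\}\,\mu(\dd z),\\
Q_{D_+}(x)&:=\int\max\{\QE(x),\varphi(z-x)\}\,\mu(\dd z).
\end{align*}
Under A1--A3 they are finite, convex and $L$-Lipschitz on $\R^s$. We allow $\eta=-\infty$, in which case $Q_{EE}=\QE$.

Schultz \cite[Theorem 2.2]{S94} showed that A1--A4 make $\QE$ strongly convex on $V$. Two further conditions appear in \cite{CSS}:
\begin{itemize}
\item[A5] $\mu(\{z\mid\varphi(z-x)=0\})=0$ for all $x$.
\item[A6] $q\ge0$.
\end{itemize}
Theorem 3.5 of that paper states that, under A1--A5, there is a $c>0$ such that $Q_{EE}$ is strongly convex on $V$ for every $\eta<c$. Its Theorem 3.6 gives strong convexity of $Q_{D_+}$ under A1--A6, and a weaker gradient inequality under A1--A5.

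The proofs in \cite{S94,CSS,CS18} establish strong monotonicity of the gradient. They write its increment as an integral of measures of set differences built from the linearity cones of $\varphi$, and then inscribe cylinders in these sets. For $Q_{EE}$ the cones are truncated, and several cases arise. We shall compare function values only.

\subsection{Strong convexity of $Q_{EE}$}

For a convex function $\psi:\R^s\to\R$ and $u\in\R^s$ put
\[
\Omega_u:=\{t\mid t+u\in B_\rho,\ t-u\in B_\rho\},\qquad
J(u):=\int_{\Omega_u}\Delta_u\psi(t)\,\dd t .
\]
The set $\Omega_u$ is open, convex and contained in $B_\rho$. The next lemma reduces strong convexity to a lower bound for $J$ at a single scale. Its inequality \eqref{doubling} is the classical doubling property of second-order moduli of smoothness, see \cite[Chapter 2, \S7]{DL}. Restricting attention to the ball $B_\rho$, as in \eqref{local}, is suggested by the informal discussion after Theorem 3.5 in \cite{CSS}.

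\begin{lem}\label{key}
Assume A3 and A4, and let $\psi:\R^s\to\R$ be convex and Lipschitz. Suppose there are $b,\gamma>0$ such that $J(v)\ge\gamma$ whenever $b/2\le\|v\|\le b$. Then $Q(x):=\int\psi(z-x)\,\mu(\dd z)$ is strongly convex on $V$ with modulus $r\gamma/b^2$.
\end{lem}

\begin{proof}
Since $\Delta_u\psi\ge0$, assumption A4 gives for $x\in V$
\begin{equation}\label{local}
\Delta_uQ(x)=\int\Delta_u\psi(t)\,\theta(x+t)\,\dd t\ge rJ(u).
\end{equation}
If $t\in\Omega_{2u}$, then $t-u$, $t$ and $t+u$ lie in $\Omega_u$, because $B_\rho$ is convex. Integrating \eqref{id} for $\psi$ over $\Omega_{2u}$ therefore yields
\begin{equation}\label{doubling}
J(2u)\le4J(u).
\end{equation}
Given $0<\|u\|\le b$, choose an integer $k\ge0$ with $b/2\le 2^k\|u\|\le b$. Then
\[
\Delta_uQ(x)\ge rJ(u)\ge r\,4^{-k}J(2^ku)\ge\frac{r\gamma}{b^2}\|u\|^2 .
\]
This is \eqref{crit} for $\|u\|\le b$, which suffices.
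\end{proof}

\begin{thm}[Expected excess]\label{ThEE}
Assume A1--A4 and set
\[
c:=\frac{w\rho}{32},\qquad \kappa:=\frac{rw}{2\rho}\,|B_{c/L}|.
\]
For every $\eta\in[-\infty,c]$, the function $Q_{EE}$ is strongly convex on $V$ with modulus $\kappa$. In particular, so is $\QE$.
\end{thm}

The lemma spares us the task of locating the kinks of $\max\{\eta,\varphi\}$. A long step across the origin has a large second difference by \eqref{width}, and neither a low truncation nor a small shift of the midpoint can cancel it.

\begin{proof}
Let $\psi:=\max\{\eta,\varphi\}$, $\rho/4\le\|v\|\le\rho/2$ and $t\in B_{c/L}$. As $c/L\le\rho/16$, we have $t\in\Omega_v$. The Lipschitz property of $\varphi$ gives $\psi(t\pm v)\ge\varphi(\pm v)-c$ and $\psi(t)\le c$. By \eqref{width},
\[
\Delta_v\psi(t)\ge w\|v\|-4c\ge4c .
\]
Hence $J(v)\ge4c\,|B_{c/L}|$, and Lemma~\ref{key} with $b=\rho/2$ gives the claim.
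\end{proof}

\subsection{Strong convexity of $Q_{D_+}$}

As in \cite{CSS}, we let $Q_{D_+}$ inherit curvature from $\QE$ through the outcomes whose cost is below the mean. Assumption A6 turns out to be unnecessary, as was anticipated in \cite[Section 4.1]{CSS}.\footnote{Statements and numbering from \cite{CSS} refer to the arXiv preprint. Its journal version and \cite{CS21} were available to us only in abstract, and we claim no priority for the removal of A5 and A6.}

\begin{thm}[Upper semideviation]\label{ThSD}
Under A1--A4, the function $Q_{D_+}$ is strongly convex on $V$ with some modulus $\kappa'>0$. If A5 holds as well, then $Q_{D_+}$ is differentiable and
\begin{equation}\label{grad}
[Q_{D_+}'(x+u)-Q_{D_+}'(x)]u\ge\kappa'\|u\|^2\qquad\text{for all }x,\,x+u\in V.
\end{equation}
\end{thm}

In particular, the gradient inequality of \cite[Theorem 3.6]{CSS}, whose right-hand side is $C(u)\|u\|^2$, holds with $C(u)=\kappa'\min\{1,\|u\|\}$.

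\begin{proof}
Put $f_z(x):=\max\{\QE(x),\varphi(z-x)\}$ and $p(x):=\mu(\{z\mid\varphi(z-x)<\QE(x)\})$. Let $x\pm u\in V$. If $\varphi(z-x)<\QE(x)$, then $f_z\ge\QE$ with equality at $x$, so $\Delta_uf_z(x)\ge\Delta_u\QE(x)$. For all other $z$, convexity gives $\Delta_uf_z(x)\ge0$. Integrating and using Theorem~\ref{ThEE}, we get
\[
\Delta_uQ_{D_+}(x)\ge p(x)\,\Delta_u\QE(x)\ge p(x)\,\kappa\|u\|^2 .
\]
So $\kappa':=\kappa\inf_Vp$ will do, provided that it is positive.

The set $V$ is bounded, since otherwise $V+B_\rho$ would contain infinitely many disjoint balls of probability at least $r|B_\rho|$. By Fatou's lemma, $p$ is lower semicontinuous. For $x\in\operatorname{cl}V$ we have $x+B_\rho\subset V+B_\rho$, and by \eqref{width} the continuous function $\varphi$ is not constant on $B_\rho$. Thus $\varphi(z-x)$ is not $\mu$-almost surely constant, and it falls below its mean with probability $p(x)>0$. Hence $p$ has a positive minimum on the compact set $\operatorname{cl}V$. This proves strong convexity.

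For \eqref{grad} only differentiability remains to be checked, because the gradient of the convex function $Q_{D_+}-\frac{\kappa'}2\|\cdot\|^2$ is then monotone on $V$. The function $\varphi$ is Lipschitz and differentiable off finitely many hyperplanes, so $\QE$ is differentiable by dominated convergence. For fixed $x$, the set $\{z\mid\varphi(z-x)=\QE(x)\}$ is $\mu$-null: this is A5 if $\QE(x)=0$, and otherwise the set lies in finitely many hyperplanes. So for $\mu$-almost all $z$ the $L$-Lipschitz function $f_z$ is differentiable at $x$, and dominated convergence applies once more.
\end{proof}

\section{Conclusion}\label{SecCon}

Both theorems of \cite{CSS} are now proved. The constant $c$ in Theorem~\ref{ThEE} was chosen for convenience, whereas \cite[Theorem 2]{CS18} restates the result with a geometric condition on the target. Lemma~\ref{key} covers that version too. In fact it gives, up to the endpoint, the largest range of targets that can be guaranteed from $W$, $q$ and $\rho$ alone. To state this, let
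\[
K_i:=\{t\mid\varphi(t)=d_i^\top t\},\qquad
I(\eta_0):=\{i\mid\varphi(t)>\eta_0\text{ for some }t\in K_i\cap B_\rho\}.
\]
Each $K_i$ is the normal cone of a polytope at a vertex, so it is convex and has interior points.

\begin{prop}[Admissible targets]\label{sharp}
Assume A1 and A2, and let $\rho,\eta_0>0$.
\begin{itemize}
\item[(a)] If $\{d_i\mid i\in I(\eta_0)\}$ spans $\R^s$ and A3, A4 hold, then $Q_{EE}$ is strongly convex on $V$ for all $\eta\le\eta_0$, with a modulus independent of $\eta$.
\item[(b)] If this set does not span $\R^s$, then for every $\eta>\eta_0$ there are $\mu$, $V$ and $r$ that satisfy A3 and A4 with the given $\rho$, but for which $Q_{EE}$ is not strictly convex on $V$.
\end{itemize}
\end{prop}

\begin{proof}
Write $\psi=\max\{\eta,\varphi\}$.

(a) By Theorem~\ref{ThEE} we need only treat $\eta\in[c,\eta_0]$. For each $i\in I(\eta_0)$ pick $t_i\in B_\rho\cap\operatorname{int}K_i$ with $\varphi(t_i)>\eta_0$. Choose $b\in(0,\rho)$ so small that, for all these $i$ and all $\|v\|\le b$,
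\[
\varphi(v)\le c,\qquad t_i+v\in K_i\cap B_\rho,\qquad\varphi(t_i+v)>\eta_0 .
\]
Let $b/2\le\|v\|\le b$ and take $i\in I(\eta_0)$ with $d_i^\top v\ne0$. On the convex set $\Omega_v$, the continuous function $h(t):=\psi(t+v)-\psi(t-v)$ takes the values $h(0)=0$ and $h(t_i)=2d_i^\top v$, hence infinitely many values.

If $\Delta_v\psi(t)=0$, then $\psi$ is affine on the segment $[t-v,t+v]$. It therefore agrees there with one of its finitely many affine pieces, and $h(t)\in\{0,2d_1^\top v,\dots,2d_N^\top v\}$. It follows that the continuous function $\Delta_v\psi$ is positive somewhere in $\Omega_v$, so $J(v)>0$.

By Fatou's lemma, $J(v)$ is lower semicontinuous in $(\eta,v)$. It thus has a positive minimum over $c\le\eta\le\eta_0$, $b/2\le\|v\|\le b$, and Lemma~\ref{key} applies.

(b) Take $e\ne0$ orthogonal to all $d_i$ with $i\in I(\eta_0)$, and define $\varepsilon>0$ by $\rho+2\varepsilon=\rho\eta/\eta_0$. If $t\in K_i\cap B_{\rho+2\varepsilon}$ and $\varphi(t)>\eta$, then the point $(\eta_0/\eta)t$ shows that $i\in I(\eta_0)$. On $B_{\rho+2\varepsilon}$, the value $\psi(t)$ is therefore the maximum of $\eta$ and the numbers $d_i^\top t$, $i\in I(\eta_0)$, and this does not change in direction $e$. Let $V=B_\varepsilon$ and let $\mu$ be uniform on $B_{\rho+\varepsilon}$. Then A3 and A4 hold, and $Q_{EE}$ is constant on every segment in $V$ parallel to $e$.
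\end{proof}

\begin{remark}
The hypothesis of \cite[Theorem 2]{CS18} provides a point of $K_i\cap B_\rho$ with $\varphi=\eta_0$ for every cone $K_i$ on which $\varphi$ takes a positive value. Stretching this point slightly shows that $i\in I(\eta_0)$. The corresponding $d_i$ span $\R^s$, since by \eqref{width} one of $\varphi(e)$, $\varphi(-e)$ is positive for each $e\ne0$. So that theorem is contained in Proposition~\ref{sharp}(a).
\end{remark}

\subsection{Future research}

The proofs of strong convexity in Section~\ref{SecMain} use only that $\varphi$ is convex and Lipschitz, vanishes at the origin, and satisfies \eqref{width}. They apply unchanged to the support function of any compact convex set with interior points. It would be of interest to find the counterpart of Proposition~\ref{sharp} in this setting. We have also made no attempt to optimize the moduli. By Lemma~\ref{key}, any better estimate of $J$ at one scale improves them.

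\end{document}
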